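# Exact Abstractions and Undecidability in Temporal Logic Control of Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the conservatism of finite state abstractions can be removed from the signalized traffic model of Coogan, Aydin Gol, Arcak, and Belta, with rational data. Suppose that the network is acyclic, that links merge but do not split, and that each actuated link has the supply of its successor to itself. We construct a gridded box partition whose abstraction has no spurious path, finite or infinite. Linear temporal logic (LTL) synthesis is then decidable for controllers that read any given rational box partition. In contrast, full-state synthesis and the existence of an adequate partition are undecidable on one fixed ten-link network of this class. That network is the original case study with one signal phase split in two. With the phase restored, there is a fixed partition for which even verification of a given controller is undecidable and no exact finite abstraction exists.

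## I. Introduction

Correct-by-construction signal control replaces the queue dynamics of a road network with a finite transition system and solves a game on that system. The framework of [1] builds the transition system from a partition of the state space into boxes, using componentwise monotonicity to bound the image of each box. If the game is won, the resulting controller is correct. If it is lost, nothing follows, because the losing paths may be spurious. The authors of [1] regard such conservatism as generally unavoidable and leave the choice of partition to future research.

In this paper, we ask whether a traffic network can have an *exact* finite abstraction, and whether exactness settles the synthesis problem. The answers depend on how the junctions are operated. The table summarizes them, using the network classes of Section III.

| Network | Exact finite abstraction | Synthesis for a given partition | Full-state synthesis |
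|---|---|---|---|
| Protected diverging | yes | decidable | decidable |
| Protected merging | yes, a grid of boxes | decidable | undecidable |
| Case study of [1] | no | undecidable | undecidable |

Work following [1] has generalized and accelerated the abstraction [2], [3] and combined it with predictive control [4], retaining the over-approximation. Order-based abstractions of monotone systems are developed in [5], [6], and fine abstractions of general systems are complete up to a small perturbation of the dynamics [7]. Our exactness theorem requires no perturbation margin and no order structure in the specification. Trace equivalence without bisimulation is studied in [8]. Our treatment of diverging networks combines the cumulative flows of [9] with the regions of timed automata [10].

Undecidability is known for general piecewise affine maps [11] and timed continuous Petri nets [12], where the dynamics are designed for the reduction. Here the network is given, and only the formula varies. We borrow the guess-and-challenge pattern of weighted timed games [13] and the encoding of words by binary fractions used for probabilistic automata [14].

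Section II collects preliminaries, Section III recalls the model, and Section IV states the problems. Section V constructs exact abstractions, and Section VI considers refinement of the partition. Section VII proves the undecidability results, and Section VIII concludes.

## II. Preliminaries

A *box* is a product of intervals. An *elementary interval* is a set $\{n\}$ or $(n,n+1)$ with $n\in\mathbb Z$. We write $z_+=\max\{z,0\}$.

LTL formulae use the operators $\bigcirc$ (next), $\mathsf U$ (until), and $\square$ (always). LTL games on finite transition systems are determined and decidable [15]. Synthesis remains decidable, and finite memory suffices, when the controller observes only a function of the finite state [16].

We use two undecidable forms of the Post correspondence problem (PCP). An instance is a list of pairs $(A_i,B_i)$, $1\le i\le m$, of binary words.

* *Finite PCP* asks whether $A_{i_1}\cdots A_{i_n}=B_{i_1}\cdots B_{i_n}$ for some nonempty index sequence. It is undecidable for $m=7$ [17].
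* *Infinite PCP* asks, for nonempty words, whether $A_{i_1}A_{i_2}\cdots=B_{i_1}B_{i_2}\cdots$ for some infinite index sequence [18], [19].

## III. Signalized Network Traffic Model

We use the model of [1] with rational data. Link $l$ has a queue $x_l\in[0,x_l^{\rm cap}]$ and a saturation flow $c_l$. If the turn ratio $\beta_{lk}$ is positive, then $k$ is a *successor* of $l$ and $l$ is a *predecessor* of $k$. A signal input $s\in\mathcal S$ selects one phase at each intersection and is identified with the set of actuated links. The supply ratios $\alpha^s_{lk}$ of the actuated links upstream of $k$ sum to one.

The outflow $f_l$ is zero for $l\notin s$, and

$$f_l=\min\Big\{x_l,\ c_l,\ \min_{k:\beta_{lk}>0}\frac{\alpha^s_{lk}}{\beta_{lk}}(x_k^{\rm cap}-x_k)\Big\}\quad\text{for }l\in s.\tag{1}$$

The next state is given by

$$F_l(x,s,d)=\min\Big\{x_l^{\rm cap},\ x_l-f_l+\sum_j\beta_{jl}f_j+d_l\Big\}.\tag{2}$$

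The demand $d$ ranges over a finite union $\mathcal D$ of compact nonnegative boxes $\mathcal D_i$. We retain the small time step condition of [1, Assumption 2].

**Assumption 1.** If $l\in s$ and $\beta_{lk}>0$, then $c_k\le x_k^{\rm cap}-(\beta_{lk}/\alpha^s_{lk})c_l$.

**Definition 1.** A network is

* *protected* if $\alpha^s_{lk}=1$ whenever $l\in s$ and $\beta_{lk}>0$, so that no link has two actuated predecessors;
* *merging* if the successor relation is acyclic and each link has at most one successor;
* *diverging* if the successor relation is acyclic, each link has at most one predecessor, and demand enters only links without predecessors.

A merging network may have demand on every link, and any fraction of a link's outflow may leave the network.

In a merging or diverging network the successor graph is a forest. Hence there are rational weights $w_l>0$ with $w_l=\beta_{lk}w_k$ for every successor $k$ of $l$. Put

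$$y_l=w_lx_l,\qquad K_l=w_lx_l^{\rm cap},\qquad C_l=w_lc_l,\qquad g_l=w_lf_l,$$

and scale the demand likewise. Every successor of $l$ now receives exactly $g_l$. In a protected network,

$$g_l=\min\Big\{y_l,\ C_l,\ \min_{k:\beta_{lk}>0}(K_k-y_k)\Big\}\quad\text{for }l\in s,\tag{3}$$

and Assumption 1 reads $C_k+C_l\le K_k$.

## IV. Problem Formulation and Approach

Atomic propositions compare a queue with a rational threshold or constrain the signal input. A *full-state controller* maps finite state histories to $\mathcal S$. It *reads* a finite partition $\mathcal Q$ if it depends only on the sequence of parts visited, as the controllers of [1] do. A controller *enforces* $\varphi$ if all of its trajectories satisfy $\varphi$, for every initial condition and demand sequence. *Synthesis* asks whether such a controller exists. *Verification* asks whether a given finite-memory controller that reads $\mathcal Q$ enforces $\varphi$.

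Let $\mathtt{Post}(q,s)=F(q,s,\mathcal D)$. The *quotient* on $\mathcal Q$ has a transition $q\xrightarrow{s}q'$ when $\mathtt{Post}(q,s)$ meets $q'$. The *CM abstraction* of [1] is defined in the same way for box partitions, but replaces each $F(q,s,\mathcal D_i)$ with the smallest box containing $F(\mathbf{cl}(q),s,\mathcal D_i)$. Partitions on which games are solved are assumed to respect the thresholds of the formula.

**Definition 2.** The *itinerary* of a trajectory is its sequence of parts and signal inputs. A finite transition system, with states labeled by parts of $\mathcal Q$, is *exact* if its labeled infinite paths are precisely the itineraries.

For a merging or diverging network, multiply the weights by a common factor so that all $K_l$, all $C_l$, the corners of the $\mathcal D_i$, and any prescribed finite set of thresholds become integers. A *cell* is a product of elementary intervals contained in the scaled state space. The cells form a gridded box partition. We will show that the merging dynamics act on this grid without ever duplicating a fractional quantity.

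## V. Exact Finite State Representations

### A. Merging Networks

Consider acyclic circuits whose wires carry nonnegative reals, with three types of gates:

* *add*, $(z,z')\mapsto z+z'$;
* *cut at an integer* $n\ge0$, $z\mapsto(\min\{z,n\},(z-n)_+)$, whose outputs are the *lower* and *upper* pieces;
* *discard*, which has no output.

A circuit is *copyless* if each wire is used exactly once, either as a gate input or as a circuit output.

**Lemma 1.** *In a protected merging network, the scaled map $(y,d)\mapsto F(y,s,d)$ is computed by a copyless circuit for each $s$.*

*Proof.* If $k$ has an actuated predecessor $l$, cut $y_k$ at $K_k-C_l$ and call the upper piece $r_k$. Otherwise put $r_k=0$. Cut the remainder at $C_k$ into a lower piece $a_k$ and an upper piece $m_k$. Then $y_k=a_k+m_k+r_k$, and Assumption 1 gives $a_k=\min\{y_k,C_k\}$.

Let $l$ be actuated with successor $k$. Since $C_l-r_k=\min\{C_l,K_k-y_k\}$, equation (3) gives $g_l=\min\{a_l,C_l-r_k\}$. Adding $a_l$ to $r_k$ and cutting at $C_l$ therefore yields

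$$\min\{a_l+r_k,C_l\}=r_k+g_l,\qquad (a_l+r_k-C_l)_+=a_l-g_l.$$

These pieces replace $r_k$ and $a_l$. If $l$ is actuated and has no successor, discard $a_l=g_l$. No piece is used twice, because each link has at most one successor and at most one actuated predecessor.

Finally, for each $k$, add its pieces to $d_k$, cut at $K_k$, and discard the upper piece. The result is (2). ∎

**Theorem 1.** *In a protected merging network, $\mathtt{Post}(q,s)$ is a union of cells for every cell $q$ and input $s$, and the quotient on the cells is exact.*

*Proof.* A sum of two elementary intervals is a union of elementary intervals. On an elementary interval, one output of a cut is a constant integer and the other is an integer translate of the input. Each gate thus maps a product of elementary intervals onto a union of such products. Since $q\times\mathcal D$ is such a union, Lemma 1 gives the first claim.

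Every itinerary is a path of the quotient. Conversely, fix an infinite path and concatenate the circuits of its inputs. For each transition choose a witness $(y,d)$, and label each wire of the corresponding circuit with the elementary interval that contains its value. Labels agree where consecutive circuits are joined. It suffices to assign values within the labels that satisfy all gates. The demands then belong to $\mathcal D$, because its boxes have integer corners.

Wires labeled by points receive those values. Call the other wires *open*. By the first paragraph:

1. A gate has at most one open output, and none if it has no open input.
2. Any output values within the labels of a gate are produced by some input values within its labels.

Form the directed graph with gates as vertices and open wires as edges. Open initial and demand wires are edges without a source. Every vertex has at most one outgoing edge and finitely many vertices upstream. The components can be assigned independently.

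If a component has a vertex without an outgoing edge, it is a finite tree directed toward that vertex. We assign it backward using fact 2.

Otherwise, the component consists of an infinite directed path, starting with a sourceless edge, and finite trees that enter add gates on the path. Write the values on the path as $n_i+\theta_i$, $i\ge0$, where the labels determine the integers $n_i$ and we need $\theta_i\in(0,1)$. Put $\theta_0=1/2$.

A cut, or an addition of an integer, gives $\theta_{i+1}=\theta_i$. At an addition with a second open input $p+\theta$, where $p$ is an integer, the labels satisfy $n_{i+1}-n_i-p\in\{0,1\}$. Choose $\theta=2^{-i-3}$ in the first case and $\theta=1-2^{-i-3}$ in the second. Then $|\theta_{i+1}-\theta_i|\le2^{-i-3}$, so every $\theta_i$ lies in $[1/4,3/4]$. Assign the finite trees backward from the chosen values. ∎

In the language of symbolic dynamics, the first claim says that the cells have the Markov property. The transitions can be listed by propagating labels through the circuit, without polyhedral operations.

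**Corollary 1.** *For a protected merging network and a given rational box partition $\mathcal Q$, LTL verification and synthesis for controllers that read $\mathcal Q$ are decidable, and finite memory suffices.*

*Proof.* Scale so that the cells refine $\mathcal Q$ and respect the formula. By Theorem 1, a controller that reads $\mathcal Q$ generates the same sequences of cells and inputs on the network as on the quotient. Both problems are therefore finite state problems, and the results recalled in Section II apply. ∎

**Remark 1.** Refining the CM abstraction cannot replace Theorem 1. Take two links $1\to2$ with $K_l=2$, $C_l=1$, and no demand. Actuating only link 1 enforces

$$(s=\{1\})\wedge\big(y_1\le1\to\bigcirc(y_1=0\vee y_2=2)\big).$$

However, every finite box partition has a box whose interior meets the segment $y_1+y_2=2$, $0<y_1<1$. Its image contains $(\epsilon,2)$ and $(0,2-\epsilon)$ for small $\epsilon>0$. The bounding box then contains $(\epsilon,2-\epsilon)$, so the CM abstraction admits no controller.

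### B. Diverging Networks

**Theorem 2.** *A protected diverging network has a computable finite bisimulation that refines the cells and preserves signal inputs. Hence full-state LTL synthesis is decidable, and the conclusions of Corollary 1 hold.*

*Proof.* We apply the following construction to each tree of the network. Let $p(l)$ be the predecessor of $l$, and give the root $r$ a fictitious predecessor $0$. Write $y_l=h_{p(l)}-h_l$ with $h_0=0$. The next state is represented by $h'$, where $h'_l=h_l$ for links $l\notin s$ and

$$h'_l=\min\Big\{h_{p(l)},\,h_l+C_l,\,\min_{k:\beta_{lk}>0}(h_k+K_k)\Big\}\ \ (l\in s),\qquad h'_0=\min\{h_0+d_r,\,h'_r+K_r\}.\tag{4}$$

Call $h$ and $\tilde h$ equivalent if $h_i-h_j$ and $\tilde h_i-\tilde h_j$ lie in the same elementary interval for all $i,j$. There are finitely many classes, and they refine the cells.

Equivalent vectors have the same integer parts and the same ordering of fractional parts. Thus $\tilde h_i=\rho(h_i)$ for an increasing bijection $\rho$ of $\mathbb R$ with $\rho(z+1)=\rho(z)+1$. Such a map preserves the elementary interval of every difference.

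Given $d_r$, put $\tilde d_r=\rho(h_0+d_r)-\rho(h_0)$. It lies in the same elementary interval as $d_r$, so $\tilde d\in\mathcal D$. Since $\rho$ commutes with minima and integer translations, (4) gives $\tilde h'_i=\rho(h'_i)$. The next states are therefore equivalent.

The quotient is computable by linear real arithmetic. Bisimilarity makes it exact and transfers the strategies of both players to the network. ∎

## VI. Refining the Box Partition

Theorem 1 holds at every admissible scale, but a finer grid gives the controller more information. We now identify formulae for which some finite amount of information always suffices. The argument is a compactness version of robust completeness [7].

Call a formula *open* if it is built from strict threshold inequalities and signal predicates using $\wedge$, $\vee$, $\bigcirc$, and $\mathsf U$. The sequences that satisfy an open formula form an open set in the product topology.

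**Lemma 2.** *In any network, an open formula $\varphi$ is enforced by a full-state controller if and only if the CM abstraction on some box partition admits a controller for $\varphi$.*

*Proof.* (if). The CM abstraction simulates the network [1].

(only if). Suppose that no partition succeeds. Choose partitions $\mathcal Q_n$ with boxes of diameter at most $1/n$. By determinacy, the opponent has a winning strategy on each. This is a map $q_n:\mathcal S^*\to\mathcal Q_n$ with CM transitions $q_n(\omega)\xrightarrow{s}q_n(\omega s)$, all of whose infinite branches violate $\varphi$. Choose $x_n(\omega)\in q_n(\omega)$. Along a diagonal subsequence, $x_n(\omega)\to x(\omega)$ for every $\omega$.

The map $F$ is Lipschitz. Moreover, $F(x,s,\mathcal D_i)$ is a box, because $F_l$ depends on the demand only through $d_l$. Hence $x_n(\omega s)$ is within $O(1/n)$ of $F(x_n(\omega),s,\mathcal D)$, and $x(\omega s)\in F(x(\omega),s,\mathcal D)$.

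Every branch of $x(\cdot)$ is thus a trajectory. It violates $\varphi$ because the violating sequences form a closed set. Every controller is consistent with one such branch. ∎

## VII. Case Study

Let $\mathcal N$ be the network of [1, Section VIII], with its published parameters. It has a corridor $1\to2\to3\to4$ and side streets $5,6\to2$, $7\to3$, and $8\to4$. Links 4, 9, and 10 have no successor. The phases are

$$v_1:\{1\},\{5,6\};\qquad v_2:\{2\},\{7\};\qquad v_3:\{3\},\{8\};\qquad v_4:\{4\},\{9,10\}.$$

In scaled coordinates, the parameters are as follows.

| $l$ | 1 | 2 | 3 | 4 | 5, 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $w_l$ | 1 | 2 | 4 | 8 | 1 | 3.6 | 7.2 |
| $K_l$ | 40 | 100 | 200 | 400 | 40 | 144 | 288 |
| $C_l$ | 20 | 40 | 80 | 160 | 10 | 36 | 72 |
| largest demand | 10 | 0 | 0 | 0 | 10 | 36 | 72 |

Links 9 and 10 receive an integer weight $m$, specified below, so their saturation flow and largest demand are $10m$. Each demand ranges from zero to its largest value, subject to $d_7=d_8=0$ or $d_9=d_{10}=0$.

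The flows obey (3), except that links 5 and 6 share the supply of link 2 equally:

$$g_l=\min\{y_l,\ 10,\ (100-y_2)/2\},\qquad l=5,6.\tag{5}$$

Let $\mathcal N'$ be obtained by replacing the phase $\{5,6\}$ with the two protected phases $\{5\}$ and $\{6\}$. Both networks satisfy Assumption 1, and Theorem 1 applies to $\mathcal N'$.

### A. Scripts

A *script* is a finite list of steps. Each step has a signal input, an intended demand, and a *test* on the next state. A test is a positive Boolean combination of nonstrict threshold inequalities.

The default input is $\{1,7,8,9,10\}$. To *serve* $k\in\{2,3,4\}$ is to use the phase $\{k\}$ at its intersection for one step. The intended demand is zero unless stated.

Except where we specify another test, each step tests that every entry link ($1$ and $5,\dots,10$) has its intended value. These values are constants fixed by the script. Demand acts only on entry links, so the state evolves as intended while these tests pass.

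Put $e(2)=1$, $e(3)=7$, and $e(4)=8$.

**Lemma 3.** *Suppose that links 7–10 and the links actuated at $v_1$ are empty. For $k\in\{2,3,4\}$ and rational $a\ge0$, there are scripts with the following effects and no other net effect:*

* $\mathrm{Add}(k,a)$ *adds $a$ to $y_k$, if $y_k+a\le K_k$.*
* $\mathrm{Sub}(k,a)$ *subtracts $a$ from $y_k$, if $0\le y_k-a\le10$ and $y_j\le10$ for $k<j\le4$.*
* $\mathrm{Down}(k)$, *for $k<4$, moves the content of $k$ onto $k+1$, if both hold at most 10.*
* $\mathrm{Up}$ *moves the content of link 3 to link 2, if $y_2=0$ and $y_3,y_4\le10$.*

*Only $\mathrm{Add}(2,\cdot)$, $\mathrm{Sub}(2,\cdot)$, and $\mathrm{Up}$ require the default phase at $v_1$.*

*Proof.* For Add, the demand delivers $a$ to $e(k)$ in portions of at most 10. Each portion enters $k$ in the following step.

For Sub, write $a=nC_k+a'$ with $0\le a'<C_k$. Serve $k$ a total of $n$ times, run $\mathrm{Add}(k,C_k-a')$, and serve $k$ once more. If $k<4$, follow each service with $\mathrm{Sub}(k+1,C_k)$. The addition fits because $10+C_k\le K_k$. Each service moves exactly $C_k$, because $y_k\ge C_k$ at that time and $10+C_k\le K_{k+1}$ for $k<4$.

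For Down, serve $k$ once.

For Up, let $y_3=z$. Run $\mathrm{Add}(3,190)$ and $\mathrm{Add}(2,10)$, and serve 2. The flow is $10-z$, leaving $(y_2,y_3)=(z,200)$. Finish with $\mathrm{Sub}(3,200)$. ∎

We arrange scripts into rounds. A round begins with a *request* $y_9=i\in\{1,\dots,m\}$. A *protocol* is a finite set of scripts, each assigned to a request and marked *continuing* or *terminal*, with the following conventions:

* Every script begins with a default step, which empties link 9.
* Every continuing script ends with a default step in which the demand issues the next request. Its test on link 9 is $y_9\in\{1,\dots,m\}$.
* Two scripts for the same request coincide until a step at which their inputs differ.

Requests are issued in separate steps, so all intended demands below belong to $\mathcal D$.

For a script $\sigma$ with request $i$, length $T_\sigma$, inputs $s_0,s_1,\dots$, and tests $P_{\sigma,1},P_{\sigma,2},\dots$, define

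$$G_{\sigma,t}=\big(|y_9-i|<\tfrac12\big)\wedge\bigwedge_{j<t}\bigcirc^j(s=s_j).$$

Then put

$$\mathrm{Run}=\big(y_9<\tfrac12\big)\vee\bigvee_{\sigma\text{ continuing}}G_{\sigma,T_\sigma},\qquad \mathrm{Fail}=\bigvee_\sigma\bigvee_{t=1}^{T_\sigma}\big(G_{\sigma,t}\wedge\bigcirc^t\neg P_{\sigma,t}\big),$$

$$\psi=\mathrm{Run}\ \mathsf U\ \mathrm{Fail},\qquad \psi'=\psi\vee\square\,\mathrm{Run}.$$

After the negations are pushed into the tests, $\psi$ is open.

**Lemma 4.** *Consider a trajectory that begins with a request.*

1. *If the inputs follow scripts for the successive requests until a test fails, then $\psi$ and $\psi'$ hold.*
2. *If they follow continuing scripts forever and all tests pass, then $\psi'$ holds and $\psi$ does not.*
3. *If, with all tests passed so far, they depart from the scripts or complete a terminal script, then neither formula holds.*

*Proof.* While the tests pass, $y_9=0$ strictly inside a round, so Run holds there and Fail does not. The same is true at the start of every continuing round completed with all tests passed. In case 1, Fail holds at the start of the last round. In case 3, neither Run nor Fail holds there. ∎

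### B. The Protected Corridor

**Theorem 3.** *On each of the fixed networks $\mathcal N'$ and $\mathcal N$, it is undecidable whether an open LTL formula $\varphi$ is enforced by a full-state controller, and whether the CM abstraction on some box partition admits a controller for $\varphi$. No computable function of $\varphi$ bounds the number of boxes needed when such a partition exists.*

*Proof.* The default phase at $v_1$ is used throughout, so the proof is the same for both networks.

*Step 1: Doubling.* Let $k\in\{3,4\}$ and $b\in\{0,1\}$. Suppose that $y_{k-1}=0$, that $y_k=z$, and that links 2–4 each hold at most 1. We define a branching script $\mathrm{Double}(k,b)$.

In the first step, the demand puts an amount $p$ on $e(k-1)$. In the second, $p$ moves to link $k-1$ and the demand puts an amount $q$ on $e(k)$. These amounts are tested only for $p,q\le1$. Their intended values are $p=z$ and $q=1-z$. Three branches follow, with distinct first inputs.

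* **(a)** Take a default step, giving $y_k=z+q$. Test $y_k=1$ and terminate.
* **(b)** Serve $k$, so that $z$ leaves as $q$ enters. Then serve $k-1$, giving $y_k=p+q$. Test $y_k=1$ and terminate.
* **(c)** Serve $k-1$ four times, with the largest demand intended on the unactuated link $e(k)$. That link is tested only after the fourth step, when it must be full. This erases $q$. Also test $y_k=z+p\in[b,b+1]$. Four default steps now move $K_{e(k)}=4C_{e(k)}$ onto link $k$, which has room. Finish with $\mathrm{Sub}(k,K_{e(k)}+b)$ and continue.

A full-state controller can choose (a) if $z+q\ne1$, otherwise (b) if $p+q\ne1$, and otherwise (c). Then either a test fails, or $p=z$ and the net effect is

$$z\mapsto2z-b\in[0,1].\tag{6}$$

Conversely, if $2z-b\in[0,1]$, the intended demand passes every test on every branch.

*Step 2: The formula.* Take an infinite PCP instance with $m$ pairs. Substitute $01$ for $0$ and $10$ for $1$. An infinite concatenation is then determined by its value as a binary fraction.

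The script for request $i$ runs, in order:

1. $\mathrm{Down}(2)$;
2. $\mathrm{Double}(3,b)$ for the successive bits $b$ of $A_i$;
3. $\mathrm{Up}$;
4. $\mathrm{Double}(4,1-b)$ for the successive bits $b$ of $B_i$.

Its branches form one continuing script and finitely many terminal scripts.

Let $H$ state that $y_2,y_4\le1$, that $y_9$ is a request, and that all other links are empty. Let $I$ state that the first two inputs serve 2 and then 3, and that $y_4\ne1$ at time 2. From a state in $H$, these inputs give $y_4[2]=y_2[0]+y_4[0]$ for every demand. Define the open formula

$$\varphi=\neg H\vee I\vee\psi.$$

*Step 3: Correctness.* The iterates of (6) along bits $b_1b_2\cdots$ remain in $[0,1]$ if and only if the initial value is $0.b_1b_2\cdots$.

Suppose that the instance has no solution. The controller wins immediately outside $H$, and it wins through $I$ if $y_2[0]+y_4[0]\ne1$. Otherwise it follows the protocol, choosing branches as in Step 1. If no test ever failed, the requests would satisfy

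$$0.A_{i_1}A_{i_2}\cdots=y_2[0]=1-y_4[0]=0.B_{i_1}B_{i_2}\cdots,\tag{7}$$

and would form a solution. Thus a test fails, and $\psi$ holds by Lemma 4.

Suppose instead that a solution exists. Start in $H$ at the values (7), issue the indices of the solution as requests, and use the intended demand. Then $I$ is false, and no test fails while the controller follows the scripts. By Lemma 4, every controller violates $\varphi$.

This proves the first claim, and Lemma 2 gives the second.

*Step 4: The number of boxes.* Given $n$, there are finitely many transition systems with at most $n$ states labeled by the propositions of $\varphi$. Whether one of them is the CM abstraction of some box partition is a sentence of linear real arithmetic, with the corners as variables. It is therefore decidable whether $n$ boxes suffice. A computable bound would contradict the second claim. ∎

### C. The Corridor with a Shared Phase

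In Theorem 3, the controller checks the arithmetic using arbitrarily precise measurements. The shared phase makes this unnecessary, since (5) divides a quantity between two links.

**Lemma 5.** *In $\mathcal N$, let $(y_2,y_3,y_4)=(u,v,z)\in[0,1]^2\times[0,2]$, with all other links empty. There are scripts $X_0$ and $X_{20}$ whose effects, if all tests pass, are*

$$X_0:\ (u,v,z)\mapsto(v+\epsilon_1,\ u+\epsilon_5+\epsilon_6,\ z),$$

$$X_{20}:\ (u,v,z)\mapsto(v+\epsilon_1,\ u/2+\epsilon_5,\ z+u/2+\epsilon_6),$$

*where $\epsilon_l\ge0$ and all other links end empty. The intended demand passes all tests and gives $\epsilon_l=0$.*

*Proof.* Let $p\in\{0,20\}$. Run $\mathrm{Add}(2,80)$, and let the demand load $y_5=10+p$ and $y_6=10$. Actuate $\{5,6\}$ once. By (5), both flows equal $10-u/2$. Thus

$$y_2=100,\qquad y_5=p+u_5,\qquad y_6=u_6,$$

where $u_5$ and $u_6$ are intended to equal $u/2$.

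Return to the default phase and run $\mathrm{Sub}(2,100)$, $\mathrm{Up}$, and $\mathrm{Add}(2,90)$. Let the demand put 10 on link 1, and take a default step. The flow is $10-v$, so $y_2=100$, $y_3=0$, and $y_1=u_1$, where $u_1$ is intended to equal $v$.

While an amount $u_l$ waits on entry link $l$, unintended demand may increase it. We denote the total increase by $\epsilon_l$ and test only that $u_l\le1$. This is a threshold test, since the rest of that link's content is a known constant.

Now keep the phase $\{5,6\}$ at $v_1$ and serve link 2 four times. By (3) and (5), the vector $(y_2,y_3,y_5,y_6)$ evolves as follows.

| Step | $p=0$ | $p=20$ |
|---|---|---|
| 1 | $(60,\,40,\,u_5,\,u_6)$ | $(60,\,40,\,20+u_5,\,u_6)$ |
| 2 | $(20+u_5+u_6,\,80,\,0,\,0)$ | $(30+u_6,\,80,\,10+u_5,\,0)$ |
| 3 | $(0,\,100+u_5+u_6,\,0,\,0)$ | $(10,\,110+u_6,\,u_5,\,0)$ |
| 4 | unchanged | $(u_5,\,120+u_6,\,0,\,0)$ |

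With the same phase at $v_1$, run $\mathrm{Sub}(3,100+p)$. If $p=20$, also run $\mathrm{Down}(3)$ and then $\mathrm{Down}(2)$. A final default step moves $u_1$ to the empty link 2. ∎

These tests do not exclude small errors $\epsilon_l$. However, all errors are nonnegative and accumulate in $y_2+y_3+y_4$, so a single final test excludes them all.

**Theorem 4.** *There is a fixed rational gridded box partition $\mathcal Q$ for $\mathcal N$ such that the following are undecidable for LTL formulae over $\mathcal Q$ and the signal inputs:*

1. *synthesis for controllers that read $\mathcal Q$;*
2. *verification of a given finite-memory controller that reads $\mathcal Q$.*

*No finite transition system is exact for $\mathcal Q$. In particular, no finite refinement of $\mathcal Q$, with parts of any shape, has an exact quotient.*

*Proof.* Let Swap be $X_0$ and let $\mathrm{Push}_0$ be $X_{20}$. Let $\mathrm{Push}_1$ be $X_{20}$ followed by $\mathrm{Add}(3,\frac12)$ and $\mathrm{Sub}(4,\frac12)$. End each with the tests $y_2,y_3\le1$ and $y_4\le2$.

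Start from $(u,v,z)=(\frac12,\frac12,1)$. While the tests pass, Lemma 5 gives, after each of these scripts,

$$u+v+z=2+(\text{sum of all errors so far}).\tag{8}$$

The subtraction in $\mathrm{Push}_1$ is permitted because $z+u/2\ge2-v-u/2\ge\frac12$.

Without errors, $\mathrm{Push}_b$ followed by Swap replaces $u$ with $(u+b)/2$ and preserves $v$. Likewise, Swap followed by $\mathrm{Push}_b$ replaces $v$ with $(v+b)/2$ and preserves $u$. All tests then pass, since $u,v\in[0,1]$ and $z=2-u-v$.

Take a finite PCP instance with seven pairs and put $m=8$. For request $i\le7$, the continuing script updates $u$ with the bits of $A_i$ and updates $v$ with the complemented bits of $B_i$. For request 8, the terminal script runs $\mathrm{Down}(2)$ and tests $y_3=y_4=1$.

Define $\langle b_1\cdots b_n\rangle=0.b_n\cdots b_11$ in binary. This map is injective on finite words. After error-free rounds $i_1,\dots,i_n$,

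$$u=\langle A_{i_1}\cdots A_{i_n}\rangle,\qquad 1-v=\langle B_{i_1}\cdots B_{i_n}\rangle.$$

The terminal test asserts $u+v=1$ and $z=1$. By (8), it passes precisely when there have been no errors and the two words are equal.

Let $H$ state that $(y_2,y_3,y_4)=(\frac12,\frac12,1)$, that $y_9\in\{1,\dots,7\}$, and that all other links are empty. Put $\varphi=\neg H\vee\psi'$. All scripts are assembled from a fixed finite collection, so their thresholds lie in a finite set independent of the instance. Let $\mathcal Q$ be the grid defined by these thresholds and those in $H$, Run, and $G_{\sigma,t}$.

The controller that follows the script for each request has finite memory and reads $\mathcal Q$. If the instance has no solution, it never completes the terminal script with all tests passed, so it enforces $\varphi$ by Lemma 4. If there is a solution, the demand can request its indices and then 8, behaving as intended throughout. By Lemma 4, this defeats every controller. Claims 1 and 2 follow.

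Finally, an exact finite transition system for $\mathcal Q$ would be a single finite object, independent of the instance. Model checking its product with the controller would decide problem 2. ∎

## VIII. Conclusions

On protected merging networks with rational data, a grid of boxes captures the trajectories exactly, and synthesis for a given partition has a complete solution. The remaining conservatism comes from the resolution of the controller's measurements, and no algorithm bounds the resolution that is needed. Sharing supply in a single phase can destroy exactness altogether, as it does in the case study of [1].

We have not classified networks that contain cycles or that combine merges with diverges. Our undecidability proofs use equality tests on queue lengths, so they do not preclude complete methods for robust or directed specifications [5]–[7].

## References

[1] S. Coogan, E. Aydin Gol, M. Arcak, and C. Belta, "Traffic network control from temporal logic specifications," *IEEE Trans. Control Netw. Syst.*, vol. 3, pp. 162–172, 2016. arXiv:1408.1437.

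[2] S. Coogan and M. Arcak, "Efficient finite abstraction of mixed monotone systems," in *Proc. HSCC*, 2015.

[3] F. Gruber, E. S. Kim, and M. Arcak, "Sparsity-sensitive finite abstraction," arXiv:1704.03951.

[4] S. Sadraddini and C. Belta, "A provably correct MPC approach to safety control of urban traffic networks," arXiv:1602.01028.

[5] E. S. Kim, M. Arcak, and S. A. Seshia, "Symbolic control design for monotone systems with directed specifications," *Automatica*, vol. 83, 2017.

[6] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689.

[7] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

[8] A. J. Wagenmaker and N. Ozay, "A bisimulation-like algorithm for abstracting control systems," in *Proc. Allerton Conf.*, 2016.

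[9] M. Schmitt and J. Lygeros, "An exact convex relaxation of the freeway network control problem with controlled merging junctions," arXiv:1710.09216.

[10] R. Alur and D. L. Dill, "A theory of timed automata," *Theoret. Comput. Sci.*, vol. 126, 1994.

[11] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[12] L. Recalde, S. Haddad, and M. Silva, "Continuous Petri nets: Expressive power and decidability issues," *Int. J. Found. Comput. Sci.*, vol. 21, 2010.

[13] T. Brihaye, V. Bruyère, and J.-F. Raskin, "On optimal timed strategies," in *Proc. FORMATS*, 2005.

[14] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010.

[15] E. Grädel, W. Thomas, and T. Wilke, Eds., *Automata, Logics, and Infinite Games*. Springer, 2002.

[16] O. Kupferman and M. Y. Vardi, "Synthesis with incomplete information," in *Advances in Temporal Logic*. Kluwer, 2000.

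[17] Y. Matiyasevich and G. Sénizergues, "Decision problems for semi-Thue systems with a few rules," *Theoret. Comput. Sci.*, vol. 330, 2005.

[18] K. Ruohonen, "Reversible machines and Post's correspondence problem for biprefix morphisms," *Elektron. Informationsverarb. Kybernet.*, vol. 21, 1985.

[19] O. Finkel, "The exact complexity of the infinite Post correspondence problem," *Inform. Process. Lett.*, vol. 115, 2015.
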